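# Restarted Continuation Reaches Every Solution of a Nondegenerate $L_*$ Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuation method of Kojima, Megiddo and Mizuno computes one solution of a linear complementarity problem by tracing the system

$$x_iy_i=ta_i\ \ (i=1,\dots,n),\qquad y=Mx+q+tb,\qquad (x,y,t)\ge 0 \tag{$*$}$$

from $t=\infty$ to $t=0$. We ask which solutions it finds when the following steps are repeated.

1. Choose new vectors $a\ge0$ and $b>0$.
2. Follow the trajectory of $(*)$ that begins where the previous one ended, as far as its other end.

Let $M$ be an arbitrary $L_*$-matrix, and suppose that all the solutions are nondegenerate. We prove that every solution is reached by at most $\kappa+1\le n$ suitably chosen trajectories. Here $\kappa$ is an eigenvalue count at the solution, equal to its Morse index when $M$ is symmetric. The bound $\kappa+1$ is attained for every $\kappa$. If the pairs $(a,b)$ are drawn independently from a positive density, all the solutions are visited with the same frequency, and the mean number of trajectories between returns to $t=\infty$ is the number of solutions plus one. It matters that $a$ and $b$ vary together. On a problem with $3^{n/4}$ solutions, only one is reached if in each step $a$ or $b$ has equal components, as in Lemke's method.

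## 1. Introduction

We write $R^n_+$ and $R^n_{++}$ for the nonnegative and the positive orthant, $e$ for the vector of ones, and $X$ for $\operatorname{diag}x$. Index sets used as subscripts select subvectors and submatrices. Given a $C^\infty$-mapping $f:R^n\to R^n$, consider the complementarity problem

CP[$f$]: Find $x\ge0$ such that $f(x)\ge0$ and $Xf(x)=0$.

When $f(x)=Mx+q$, it is denoted by LCP[$M,q$]. A solution $x$ with support $B=\{i:x_i>0\}$ is *nondegenerate* if $x+f(x)>0$ and $Df(x)_{BB}$ is nonsingular. The matrix $M$ is an *$L_*$-matrix* if every nonzero $x\ge0$ has an index $i$ with $x_i>0$ and $(Mx)_i>0$.

Kojima, Megiddo and Mizuno [9] placed several algorithms in a common framework, whose main model is

$$H(x,t;a,b)\equiv Xy-ta=0,\qquad y=f(x)+tb,\qquad (x,y,t)\ge0, \tag{1}$$

with $a\ge0$ and $b>0$. They showed that, for an $L_*$-matrix and almost every $b$, a trajectory of (1) leads from $t=\infty$ to a solution of LCP[$M,q$].

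Such a problem may have exponentially many solutions. The remaining ones are joined in pairs by other trajectories of (1), and the pairing depends on $(a,b)$. We can therefore leave a known solution along a trajectory that belongs to new vectors $a$ and $b$. Call a solution *accessible* if it can be found by repeating this step. Are all the solutions accessible? We distinguish three cases.

(a) *Only $b$ varies.* For $a=0$ the trajectories are those of Lemke's method [11] with covering vector $b$. Random restarts of this method from new initial points have been used to speed up the search for one equilibrium of a game [8]. Balthasar [3] showed that varying the initial point of a related method, due to van den Elzen and Talman, need not produce all the equilibria of index $+1$, even generically.

(b) *Only $a$ varies.* For $b=0$, system (1) describes weighted central paths. The paths of Lemke and Howson [12] for a bimatrix game arise when $a$ is a unit vector. Some equilibria cannot be found along these paths even with restarts; see Aggarwal [1], Wilson's example in [14], and Theobald [15].

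(c) *Both vectors vary.* This is the full family of [9; 10], and it is the subject of this paper.

Our main result, Theorem 4.8, answers the question in case (c) for every $L_*$-matrix, provided that the solutions are nondegenerate. All the solutions are then accessible, each within $\kappa+1\le n$ trajectories, where $\kappa$ is defined in Section 4. The matrix need not be in general position, and any zero pattern or symmetry is allowed. Corollary 4.9 deduces that random restarts visit the solutions uniformly and give an unbiased estimate of their number. Section 5 shows that the bound $\kappa+1$ is sharp. It also shows that the theorem fails if in each step one of $a$ and $b$ is a multiple of $e$. For analytic mappings with bounded trajectories and nondegenerate solutions, Theorem 4.3 gives the same bound at any solution where the Jacobian has no zero off-diagonal entry.

Other ways of connecting many solutions by curves include Diener's nets of Newton trajectories for critical points [6], and monodromy methods for polynomial systems [7]. The latter also restart from known solutions with random parameters, but they move among the complex solutions. Here every trajectory is real and belongs to the family (1).

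The proof starts from the observation that (1) contains the whole line $\{x^*\}\times[0,\infty]$ when $x^*$ is a solution and $a=X^*b$. Other branches cross this line at $\kappa$ points. If these crossings can be opened independently, $\kappa+1$ nearby trajectories lead to $x^*$ (Section 3). The difficulty is that a matrix with zero entries can force copies of the crossings elsewhere, which open together with the originals. Section 4 separates the copies from the originals when $M$ is irreducible, and then treats reducible matrices by induction.

## 2. Pairing the solutions by trajectories

Let $p=(a,b)\in\mathcal P\equiv R^n_+\times R^n_{++}$. As in [9], we admit $t=\infty$ by dividing $H$ and $y$ by $1+t$ and using $t/(1+t)$ as a coordinate. Let $Z(p)\subset R^n_+\times[0,\infty]$ be the set of solutions $(x,t)$ of (1). It has exactly one point with $t=\infty$, given by $x_i=a_i/b_i$. We denote this point by $\infty$, whatever the value of $p$.

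Throughout, $DH$ is the derivative with respect to $(x,t)$. We assume the following.

**Condition 2.1.**

(i) *The vector $x$ is bounded on $Z(p)$, uniformly for $p$ in any compact subset of $\mathcal P$.*

(ii) *Every solution of* CP[$f$] *is nondegenerate.*

By (i), $Z(p)$ is compact and upper semicontinuous: each neighborhood of $Z(p)$ contains $Z(p')$ for all $p'\in\mathcal P$ near $p$.

Let $V$ consist of $\infty$ and the solutions of CP[$f$], which are the points of $Z(p)$ with $t=0$. We call its elements *ends*. At each end $D_xH$ is nonsingular, after the rescaling above in the case of $\infty$. Near any point with $x+y>0$, the equations and $t\ge0$ imply $(x,y)\ge0$. Hence $V$ is finite, and near each end $Z(p)$ is a half-open curve parametrized by $t$.

A point of $Z(p)$ with $0<t<\infty$ is *regular* if one of the following holds.

(R1) $x+y>0$, and $DH$ has rank $n$.

(R2) $x_j=y_j=0$ for exactly one $j$, and the differentials $dH_i$ $(i\ne j)$, $dx_j$, $dy_j$ are linearly independent.

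Case (R2) describes a pivot, and it requires $a_j=0$. The parameter $p$ is *regular* if all the points of $Z(p)$ other than the ends are regular. Then $Z(p)$ is a compact 1-dimensional manifold with boundary $V$. Its arcs are called *trajectories*. They define a pairing $\pi_p$ of $V$, that is, an involution without fixed points.

**Lemma 2.2.** *The regular parameters in $R^{2n}_{++}$ form an open set whose complement in $R^{2n}_{++}$ has measure zero. If $p\in\mathcal P$ is regular, then $\pi_{p'}=\pi_p$ for all regular $p'$ near $p$.*

*Proof:* Openness follows from upper semicontinuity and the nonsingularity of $D_xH$ at the ends. A positive $p$ is regular if $a$ is a regular value of $(x,t)\mapsto X(f(x)/t+b)$, so the theorems of Sard and Fubini give the first assertion.

For the second, surround the finitely many components of $Z(p)$ by disjoint open sets. Each contains two ends or none, and every trajectory of $Z(p')$ stays in one of them. ∎

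We write $u\sim v$ if $\pi_p(u)=v$ for some regular $p$. By the lemma, this then holds on a nonempty open set of positive regular parameters. Let $d(u,v)$ be the distance in the graph $(V,\sim)$. A solution $x^*$ is accessible when $d(\infty,x^*)$ is finite.

## 3. Resolving the crossings of a singular trajectory

Fix $p^0\in\mathcal P$. A point $c\in Z(p^0)$ with $0<t<\infty$ and $x+y>0$ is a *crossing* if $Z(p^0)$ contains a smooth curve $(x(t),t)$ through $c$ along which $\det D_xH$ has a simple zero at $c$.

The first lemma is the standard description of a simple bifurcation point and its perturbations; see [5; 2]. In it, $p$ ranges over a full neighborhood of $p^0$ in $R^{2n}$.

**Lemma 3.1.** *At a crossing $c$, the matrix $DH$ has rank $n-1$. There are smooth functions $\alpha,\beta$ of $(x,t,p)$, a smooth function $\delta_c(p)$ with $\delta_c(p^0)=0$, and $n-1$ components $\tilde H$ of $H$, such that $(\tilde H,\alpha,\beta)$ are coordinates near $c$ and*

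$$H=0\iff \tilde H=0\ \text{ and }\ \alpha\beta=\delta_c(p). \tag{2}$$

*Thus $H=0$ has a singular solution near $c$ exactly when $p$ lies in $W_c\equiv\{\delta_c=0\}$, and this solution is unique. On $W_c$, the differential $d\delta_c$ is a nonzero multiple of*

$$\omega_c=\sum_{i=1}^n\ell_i\,(da_i-x_i\,db_i), \tag{3}$$

*where $x$ is taken at the singular solution and $\ell$ spans the left kernel of $DH$ there. If $f$ is analytic, so are $\delta_c$, the singular solution, and $\ell$ after normalization.*

*Proof:* Let $v=(\dot x,1)$ be tangent to the given curve. Since $DH\,v=0$, the matrices $DH$ and $D_xH$ have the same rank. This rank is $n-1$ at $c$, because the zero of the determinant is simple.

Let $r=(r_x,0)$, where $r_x$ spans the kernel of $D_xH$. The derivative of the determinant along the curve is a nonzero multiple of $\ell^TD^2H(v,r)$, so this number is nonzero. Differentiating $H=0$ twice along the curve gives $\ell^TD^2H(v,v)=0$.

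Choose $m$ with $\ell_m\ne0$, and let $\tilde H$ consist of the other components of $H$. Then $\tilde H=0$ is a surface with tangent plane spanned by $v$ and $r$. On this surface $H_m$ has a critical point at $c$. Its Hessian is $\ell^TD^2H/\ell_m$, which is nondegenerate and indefinite by the preceding computation.

The Morse lemma with parameters now gives $H_m=\alpha\beta-\delta_c(p)$ on the surface. The derivative of the critical value $-\delta_c$ is $\ell^TD_pH/\ell_m=-t\omega_c/\ell_m$. The last assertion follows from the analytic implicit function theorem. ∎

In the rest of this section we suppose that

$$\text{every point of } Z(p^0) \text{ is an end, a regular point or a crossing.} \tag{4}$$

By compactness, $Z(p^0)$ is a finite graph together with finitely many circles. The ends have degree one and the crossings have degree four.

We orient it in the usual way [14; 2]. At a point of type (R1), take the tangent vector which, appended as a last row to $DH$, gives a positive determinant. Near a crossing this direction is $\pm(\alpha\,\partial_\alpha-\beta\,\partial_\beta)$, with a constant sign. So *two opposite edges enter a crossing, and the other two leave it*. Near a point of type (R2) the same formula holds with $(\alpha,\beta)=(x_j,y_j)$. There $Z(p^0)$ consists of the two nonnegative half-axes, so the orientation continues through the pivot.

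To *resolve* a crossing with a sign $\epsilon_c=\pm1$, join the half-axes in the pairs that bound the two quadrants $\epsilon_c\alpha\beta>0$. The two signs give the two ways of matching the entering edges with the leaving ones.

**Lemma 3.2.** *If $p$ is regular and sufficiently near $p^0$, then $\pi_p$ is the pairing obtained by resolving each crossing $c$ with the sign of $\delta_c(p)$.*

*Proof:* Regularity gives $\delta_c(p)\ne0$. Fix one of the finitely many sign vectors $(\epsilon_c)$ and an arc $A$ of the resolved graph. Let $A'$ be the union of the other arcs and circles. As subsets of $Z(p^0)$, the sets $A$ and $A'$ meet only at crossings through which $A$ passes once.

Near such a crossing, one of the functions $h_c=\pm(\alpha+\epsilon_c\beta)$ is positive on $A\setminus\{c\}$ and negative on $A'\setminus\{c\}$. A partition of unity gives a continuous function $h(x,t,p)$ which equals $h_c$ near each such $(c,p^0)$, and which for $p=p^0$ is positive on $A\setminus A'$ and negative on $A'\setminus A$.

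Let $p$ be near $p^0$ and have the given signs. Then $h$ has no zero on $Z(p)$. Near the crossings in $A\cap A'$ this follows from $h_c^2\ge4\epsilon_c\alpha\beta>0$, and elsewhere from upper semicontinuity. The two ends of $A$ are the only ends where $h>0$, so $\pi_p$ pairs them. ∎

**Theorem 3.3.** *Assume (4). Suppose that $Z(p^0)$ contains a line $L=\{x^*\}\times[0,\infty]$, and let $c_1,\dots,c_k$ be the crossings on $L$. Suppose also that*

(i) *the forms $\omega_{c_1},\dots,\omega_{c_k}$ are linearly independent at $p^0$, and*

(ii) *arbitrarily near $p^0$, the set $W\equiv W_{c_1}\cap\dots\cap W_{c_k}$ contains positive parameters which lie in no $W_c$ with $c\notin L$.*

*Then $d(\infty,x^*)\le k+1$.*

*Proof:* Take $p^1$ as in (ii), close to $p^0$, and resolve each crossing $c\notin L$ with the sign of $\delta_c(p^1)$. This leaves a directed graph whose vertices are the ends and $c_1,\dots,c_k$. Each end is a source or a sink.

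We claim that $u\sim v$ whenever a directed walk leads from an end $u$ to an end $v$. Shorten the walk to a simple path. It passes through each $c_j$ at most once, so it survives as an arc when $c_1,\dots,c_k$ are resolved with suitable signs. By (i) and Lemma 2.2, some regular $p$ near $p^1$ gives these signs to $\delta_{c_1},\dots,\delta_{c_k}$ and leaves the other signs unchanged. Lemma 3.2 proves the claim.

Next, a sink can be reached from each $c_j$. Otherwise the vertices reachable from $c_j$ would all be crossings. No edge leaves this set of vertices, and each has equal in-degree and out-degree, so no edge enters it either. This is impossible, since $L$ connects $c_j$ to an end. In the same way, $c_j$ can be reached from a source.

Number the crossings along $L$, and put $c_0=\infty$ and $c_{k+1}=x^*$. After reversing all the edges if necessary, $c_0$ is a source. The line uses opposite edges at each crossing, so its $k+1$ edges alternate in direction. Each therefore points from an even-numbered vertex to an odd-numbered one.

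Put $v_0=c_0$ and $v_{k+1}=c_{k+1}$. For $1\le j\le k$, let $v_j$ be a sink reachable from $c_j$ if $j$ is odd, and a source from which $c_j$ is reachable if $j$ is even. A directed walk through the edge between $c_j$ and $c_{j+1}$ joins $v_j$ and $v_{j+1}$. By the claim, $v_0\sim v_1\sim\dots\sim v_{k+1}$. ∎

## 4. Sufficient conditions for accessibility

Let $x^*$ be a solution with support $B$, let $N$ be the complement of $B$, and put $Q=Df(x^*)_{BB}$.

Choi, Huang, Li and Sze [4] proved that every nonsingular complex matrix has distinct eigenvalues after multiplication by a suitable diagonal matrix. So the discriminant of the characteristic polynomial of $\Lambda Q$ is a nonzero polynomial in the diagonal matrix $\Lambda$, and $\Lambda$ may be taken positive. We define

$$\kappa(x^*)=\min_\Lambda\ \#\{\text{negative real eigenvalues of }\Lambda Q\},$$

where $\Lambda$ ranges over the positive diagonal matrices for which $\Lambda Q$ has distinct eigenvalues. If $B$ is empty, $\kappa(x^*)=0$. If $Q$ is symmetric, Sylvester's law of inertia shows that $\kappa(x^*)$ is its number of negative eigenvalues, the Morse index.

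Let $\mathcal B$ be the set of $b>0$ for which $\Lambda=\operatorname{diag}(x^*_i/b_i)_{i\in B}$ attains this minimum. It is open and nonempty. For $b\in\mathcal B$ we put

$$p^0=(X^*b,\,b).$$

Then $Z(p^0)$ contains $L=\{x^*\}\times[0,\infty]$.

**Lemma 4.1.** *The line $L$ contains $k=\kappa(x^*)$ crossings $c_j=(x^*,t_j)$, and its other points with $0<t<\infty$ are regular. Assumption* (i) *of Theorem 3.3 holds. Near $p^0$, the set $W$ is a manifold on which $a_N$ and $b$ form part of a coordinate system.*

*Proof:* On $L$ we have $y_B=tb_B$ and $y_N>0$, and

$$\det D_xH=\prod_{i\in N}y_i\ \prod_{i\in B}b_i\ \det(t\,\mathrm{Id}+\Lambda Q). \tag{5}$$

The positive zeros $t_j$ correspond to the negative eigenvalues of $\Lambda Q$, and they are simple. For the left null vector $\ell$ at $c_j$, the vector $(b_i\ell_i)_{i\in B}$ is a left eigenvector of $\Lambda Q$ with eigenvalue $-t_j$. These eigenvectors are independent. Hence so are the $da_B$-parts of the forms (3), which gives both remaining assertions. ∎

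Now let $(x,t)\in Z(p^0)\setminus L$ with $0<t<\infty$. The support $S$ of $x$ contains $B$, since $a_B>0$. Put

$$I=\{i\in B:x_i=x_i^*\},\qquad J=S\setminus I,\qquad K=\{1,\dots,n\}\setminus S.$$

The set $J$ is nonempty because $x\ne x^*$. Define

$$E_{IJ}=\{z\in R^J_{++}:f_I(x_I^*,z,0)=0\},$$

where the arguments are listed in the order $I,J,K$.

**Lemma 4.2.** *For almost every $b\in\mathcal B$, the following holds at each such point which is not regular. The set $I$ is nonempty, $E_{IJ}$ has positive measure, and*

$$\det\big(Df(x)_{II}+t\operatorname{diag}(b_i/x_i^*)_{i\in I}\big)=0. \tag{6}$$

*Proof:* There are finitely many choices of $S$ and of $T=\{i\notin S:y_i=0\}$, so we fix both. Put $\gamma_i=1-x_i^*/x_i$ for $i\in S$, and $\gamma_i=1$ for $i\in T$. With $x_K=0$, the point satisfies

$$G_i(x_S,t,b)\equiv f_i(x)+tb_i\gamma_i=0\qquad(i\in S\cup T).$$

Here $H_i=x_iG_i$ for $i\in S$, and $y_i=G_i$ for $i\in T$. For the remaining indices, $dH_i=y_i\,dx_i$. So if $D_{(x_S,t)}G$ has full row rank, then $|T|\le1$ and the point is regular.

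Let $\Omega$ be the open set on which $D_{(x_S,t,b)}G$ has full row rank. By the parametric form of Sard's theorem, for almost every $b$ the matrix $D_{(x_S,t)}G$ has full row rank at all the zeros of $G$ in $\Omega$. At a zero outside $\Omega$, a left null vector of $D_{(x_S,t,b)}G$ vanishes off $I$, because $\partial G_i/\partial b_i=t\gamma_i$. Hence $I\ne\emptyset$ and (6) holds. Moreover $x_J\in E_{IJ}$, since $\gamma_I=0$.

It remains to exclude a pair $(I,J)$ for which $E_{IJ}$ has measure zero. Put $g=tb$. The equations $G_J=0$ read

$$g_J=\rho(x_J),\qquad\text{where }\ \rho_i(x_J)=-f_i(x_I^*,x_J,0)/\gamma_i. \tag{7}$$

Take a smallest singular principal submatrix of the matrix in (6), and one of its indices $i$. Its determinant is affine in $g_i$ with nonzero slope. So $g_i$ is given by one of finitely many smooth functions of $x_J$ and the other components of $g_I$.

Consequently $b=g/t$ is the image of

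$$\big(x_J,\ (g_l)_{l\notin J\cup\{i\}},\ t\big)\in R^n$$

under one of finitely many smooth mappings defined on open subsets of $R^n$. The arguments with $x_J\in E_{IJ}$ form a set of measure zero, and hence so do their images. ∎

**Theorem 4.3.** *Let $f$ be real analytic and satisfy Condition 2.1. If $x^*$ is a solution and $Df(x^*)$ has no zero off-diagonal entry, then $d(\infty,x^*)\le\kappa(x^*)+1$.*

*Proof:* For $i\in I$, the analytic function $f_i(x_I^*,\cdot\,,0)$ has a nonzero derivative at $x^*_J$. So $E_{IJ}$ has measure zero whenever $I\ne\emptyset$. By Lemmas 4.1 and 4.2, Theorem 3.3 applies for almost every $b\in\mathcal B$, with no crossing off $L$. ∎

From now on $f(x)=Mx+q$, and we remove the assumption on the off-diagonal entries. We only require that

$$\text{LCP}[M,g]\ \text{ has no nonzero solution if } g=0 \text{ or } g>0. \tag{8}$$

Every $L_*$-matrix has this property.

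**Lemma 4.4.** *Suppose that $M$ satisfies* (8). *Then Condition 2.1*(i) *holds, uniformly for $q$ in bounded sets, and* LCP[$M,q$] *has a solution for every $q$. If*

$$M=\begin{pmatrix}M_1&0\\ M_{21}&M_2\end{pmatrix} \tag{9}$$

*with square diagonal blocks, then $M_1$ and $M_2$ satisfy* (8).

*Proof:* The first part is the argument of [9, Lemma 4.4]. Consider solutions of (1) with $\|x\|\to\infty$, where $p$ and $q$ converge. If $t/\|x\|\to\infty$ along a subsequence, then $y/t\to b$ and $x_i\to a_i/b_i$, which is impossible. So we may assume that $t/\|x\|\to\lambda\ge0$. Every limit point of $x/\|x\|$ then solves LCP[$M,\lambda b$], contrary to (8).

If LCP[$M,q$] had no solution, Condition 2.1 would hold with $V=\{\infty\}$. This set has no pairing, a contradiction.

Finally, let $g=(g_1,g_2)$ be zero or positive. A solution $z$ of LCP[$M_2,g_2$] gives the solution $(0,z)$ of LCP[$M,g$], so $M_2$ satisfies (8). A solution $v$ of LCP[$M_1,g_1$] extends to one of LCP[$M,g$], because LCP[$M_2,g_2+M_{21}v$] is solvable. So $M_1$ satisfies (8) too. ∎

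The next lemma shows that the singular points off $L$ are copies of those on $L$.

**Lemma 4.5.** *For almost every $b\in\mathcal B$, assumption* (4) *holds, and every crossing $c'=(x',t)\notin L$ has the following properties.*

(i) *$M_{IJ}=0$, and $t=t_j$ for some $j$.*

(ii) *The block $(D_xH)_{JJ}$ is nonsingular at both $c'$ and $c_j$.*

(iii) *$(M(x'-x^*))_l\ne0$ for every $l$ with $M_{lJ}\ne0$.*

*Proof:* Consider a point as in Lemma 4.2. An affine mapping that vanishes on a set of positive measure is zero. So $M_{IJ}=0$ and $f_I(x_I^*,\cdot\,,0)\equiv0$.

Since $B\setminus I\subset J$, the last determinant in (5) is a product of two factors, belonging to $I$ and to $B\setminus I$. By (6), $t$ is a zero of the first. The zeros of (5) are simple, so $t=t_j$ is a simple zero of the first factor and is not a zero of the second. This proves (i), and (ii) at $c_j$.

Fix $b_I$. Then (6) leaves finitely many values of $t$. For almost every $b_J$ and each such $t$, the vector $tb_J$ is a regular value of the mapping $\rho$ in (7). It also avoids the images under $\rho$ of the hyperplanes $M_{lJ}(x_J-x_J^*)=0$ with $M_{lJ}\ne0$. This gives (ii) at $c'$ and (iii), and it leaves countably many candidates for $c'$. For almost every $b_K$, no component of $y_K$ vanishes at any of them. The exceptional sets are semialgebraic, so Fubini's theorem applies.

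Equation (7) now defines a smooth curve $(x_I^*,x_J(t),0,t)$ in $Z(p^0)$ through $c'$. Along it $D_xH$ is block triangular, with diagonal blocks belonging to $K$, $I$ and $J$. The first and third are nonsingular, and the determinant of the second has a simple zero at $t_j$. So $c'$ is a crossing. ∎

Draw an arc $i\to l$ whenever $M_{il}\ne0$. The matrix $M$ is *irreducible* if a directed path leads from each index to each other index.

**Lemma 4.6.** *Let $M$ be irreducible, and let $b$ be as in Lemma 4.5. Then assumption* (ii) *of Theorem 3.3 holds.*

*Proof:* We work in a small connected neighborhood of $p^0$ in the analytic manifold $W$. By Lemma 4.1, its positive parameters form an open subset with $p^0$ in its closure. The zero set of an analytic function that does not vanish identically is nowhere dense. So it suffices to derive a contradiction from the assumption that $W\subset W_{c'}$ for a crossing $c'\notin L$.

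Let $I,J,K$ belong to $c'$, and let $c=c_j$ be the crossing on $L$ with the same value of $t$. The left null vector $\ell$ at $c$ is nonzero on $I$. Choose $i_0\in I$ with $\ell_{i_0}\ne0$, and normalize $\ell_{i_0}=1$. Take a shortest directed path

$$i_0\to i_1\to\dots\to i_r\to i_{r+1}\in J,$$

and put $l=i_r$. Since $M_{IJ}=0$, we have $l\in K$. Define

$$U=I\cup\{i_0,\dots,i_{r-1}\},\qquad P=U\setminus I\subset K,\qquad W^0=\{p\in W:a_{K\setminus P}=0\}.$$

Minimality of the path gives $M_{UJ}=0$ and $l\in K\setminus P$. Near $p^0$, the set $W^0$ is a connected analytic manifold.

*Step 1: comparing the two crossings on $W^0$.* Let $p\in W^0$. Every solution of $H=0$ near $c$ or $c'$ has $x_{K\setminus P}=0$, because $y_K>0$ there. The equations $H_U=0$ therefore involve only $(x_U,t)$. By Lemma 4.5(ii), a vector $\ell$ belongs to the left kernel of $DH$ at such a solution if and only if

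$$\ell_J=0,\qquad \ell_U^TD_{(x_U,t)}H_U=0,$$

and, with $w_u=\ell_ux_u$,

$$\ell_iy_i+\sum_{u\in U}w_uM_{ui}=0 \tag{10}$$

for $i\in K\setminus P$. The second of these conditions says that (10) holds for $i\in U$ as well.

Take the singular solution near $c$, keep $(x_U,t)$, and solve $H_J=0$ near $c'$. The result is a singular solution near $c'$ with the same $\ell_U$. Marking its quantities by primes, we obtain from (3)

$$\omega_c-\omega_{c'}=\sum_{i\in K\setminus P}(\ell_i-\ell'_i)\,da_i .$$

Both forms vanish on the tangent space of $W$, since $W\subset W_c\cap W_{c'}$. The components of $a_N$ are independent coordinates on $W$, so $\ell_l=\ell'_l$. But $y_l\ne y'_l$ near $p^0$, by Lemma 4.5(iii). Comparing (10) at the two solutions gives

$$\sum_{u\in U}w_uM_{ul}=0\quad\text{on }W^0. \tag{11}$$

*Step 2: an upper bound on a rank.* Let $U'$ be the set of $u\in U$ for which $w_u$ does not vanish identically on $W^0$. It contains $i_0$. Let $O$ be the open subset of $W^0$ on which $a_P>0$ and $w_u\ne0$ for all $u\in U'$. By analyticity, $p^0$ lies in the closure of $O$. On $O$ we have $x_U>0$ and $y_U>0$.

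Let $m$ be the first index of the path outside $U'$, so that $M_{U'm}\ne0$. On $O$,

$$\sum_{u\in U'}w_uM_{um}=0.$$

This is (11) if $m=l$. Otherwise $m\in U$ and $\ell_m=0$, and it follows from (10). Thus the nonzero vector $w_{U'}$ stays in a fixed hyperplane through the origin. In particular, $|U'|\ge2$.

By (10),

$$\frac{y_i}{x_i}=-\frac1{w_i}\sum_{u\in U'}w_uM_{ui}\qquad(i\in U'),$$

and the right-hand side depends only on the direction of $w_{U'}$. So the mapping $p\mapsto(y_i/x_i)_{i\in U'}$ has rank at most $|U'|-2$ on $O$. Adding the other $|U|-|U'|$ ratios, and inverting those with index in $P$, we see that

$$\Theta(p)=\big((y_i/x_i)_{i\in I},\ (x_i/y_i)_{i\in P}\big)$$

has rank at most $|U|-2$ on $O$.

*Step 3: a lower bound on the same rank.* The mapping $\Theta$ is analytic on $W^0$ near $p^0$. For $i\in P$ we have $x_i/y_i=ta_i/y_i^2$, whose differential at $p^0$ is $t\,da_i/y_i^2$. These $|P|$ differentials are independent on $W^0$.

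The set $W^0$ also contains $(X^*\tilde b,\tilde b)$ for all $\tilde b$ near $b$. On these parameters the $P$-components of $\Theta$ vanish, and the $I$-components equal $t_j(\tilde b)\tilde b_i/x_i^*$. The latter determine the ratios of the components of $\tilde b_I$, so they have rank at least $|I|-1$.

Hence $\Theta$ has rank at least $|U|-1$ at $p^0$, and therefore near $p^0$. This contradicts Step 2. ∎

Suppose next that $M$ satisfies (8) and has the form (9), with $q=(q_1,q_2)$. Call LCP[$M_1,q_1$] the *upper problem*. For each of its solutions $v$, call LCP[$M_2,q_2+M_{21}v$] the *lower problem at $v$*. By Lemma 4.4, every $v$ extends to a solution of LCP[$M,q$]. All these problems therefore inherit Condition 2.1.

**Lemma 4.7.** *Let $p_1>0$ be regular for the upper problem, with pairing $\pi$. Let $p_2>0$ be regular for every lower problem, with pairings $\pi^v$. Put $\hat v=(v,\pi^v(\infty))$ and $\hat\infty=\infty$. Then, for* LCP[$M,q$],

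(i) *$\hat u\sim\hat v$ whenever $\pi(u)=v$;*

(ii) *$(v,z)\sim(v,z')$ whenever $\pi^v$ pairs two solutions $z$ and $z'$.*

*Proof:* Write $Z_1$ and $Z^v$ for the solution sets of (1) in the upper and lower problems. Give the first block the parameter $\varepsilon p_1'$ and the second block the parameter $p_2'$, where $\varepsilon>0$ is small and each $p_i'$ is near $p_i$. By Lemma 2.2 we can do this so that the combined parameter $p$ is regular. The equations of the first block say that $(x_1,\varepsilon t)\in Z_1(p'_1)$. So $x_1$ lies in a compact set independent of $\varepsilon$.

By Lemma 4.4 and the implicit function theorem at $t=\infty$, there is a number $\bar t$ with the following property. For every $x_1$ in that set, every $p_2'$ near $p_2$ and every $t\ge\bar t$, the second block has exactly one solution $x_2$. This solution is nonsingular and depends continuously on $(x_1,t)$.

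The part of $Z(p)$ with $t\ge\bar t$ is thus homeomorphic to the part of $Z_1(p_1')$ with $t\ge\varepsilon\bar t$. For small $\varepsilon$ it has one point $s_v$ at level $\bar t$ for each solution $v$ of the upper problem. It joins these points and $\infty$ according to $\pi$.

The part with $t\le\bar t$ is a compact 1-dimensional manifold whose boundary consists of the solutions and the points $s_v$. As $\varepsilon\to0$ and $p_i'\to p_i$, it eventually lies in any given neighborhood of

$$\bigcup_v\ \{v\}\times\big(Z^v(p_2)\cap\{t\le\bar t\}\big).$$

Separate the components of this set as in Lemma 2.2. It follows that $s_v$ is joined to $\hat v$, and that the other solutions are paired according to the $\pi^v$. ∎

**Theorem 4.8.** *Let $M$ be an $L_*$-matrix or, more generally, satisfy* (8). *Suppose that every solution of* LCP[$M,q$] *is nondegenerate. Then every solution $x^*$, with support $B$, satisfies*

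$$d(\infty,x^*)\le\kappa(x^*)+1\le\max\{1,|B|\}\le n.$$

*Proof:* If $M$ is irreducible, which includes the case $n=1$, the first inequality follows from Theorem 3.3 and Lemmas 4.1, 4.4, 4.5 and 4.6.

Otherwise we permute the indices to obtain (9), and use induction on $n$. Let $x^*=(v^*,z^*)$. Since $Q$ is block triangular, $\kappa(v^*)+\kappa(z^*)\le\kappa(x^*)$. The induction hypothesis gives chains

$$\infty\sim v^1\sim\dots\sim v^r=v^*,\qquad \infty\sim z^1\sim\dots\sim z^s=z^*$$

in the upper problem and in the lower problem at $v^*$, with $r\le\kappa(v^*)+1$ and $s\le\kappa(z^*)+1$. We take shortest chains, so neither returns to $\infty$.

By Lemma 2.2, each link of the second chain is realized by a positive parameter that is regular for all the lower problems. Fix such a parameter $p_2$ for its first link, so that $\hat v^*=(v^*,z^1)$. Lemma 4.7(i), applied with this $p_2$ to each link of the first chain, leads from $\infty$ to $(v^*,z^1)$ in $r$ steps. Lemma 4.7(ii) then leads to $x^*$ in $s-1$ more steps. The total is at most $\kappa(x^*)+1$.

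For the second inequality, note that (8) implies $M_{ii}\ge0$. Otherwise the $i$th unit vector would solve LCP[$M,g$] with $g_i=-M_{ii}$ and the other components of $g$ large. So $\Lambda Q$ has nonnegative trace, and if $B\ne\emptyset$ its eigenvalues are not all negative. ∎

The parameters used in the proof depend on the unknown solution. Random parameters remove this dependence.

**Corollary 4.9.** *Under the assumptions of Theorem 4.8, let $\nu$ be the number of solutions. Draw $p^1,p^2,\dots$ independently from a probability density that is positive on $R^{2n}_{++}$. Put $u^0=\infty$ and $u^k=\pi_{p^k}(u^{k-1})$. Then:*

(i) *with probability one, every solution occurs in $(u^k)$ with limiting frequency $1/(\nu+1)$;*

(ii) *the expected number of visits to each solution before the first return to $\infty$ is one;*

(iii) *the expected number of trajectories traced up to that return is $\nu+1$.*

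*Proof:* By Lemma 2.2, $(u^k)$ is almost surely well defined, and it is a Markov chain on $V$. Its transition matrix is symmetric, because every $\pi_p$ is an involution. So the uniform distribution is stationary. Each link $u\sim v$ has positive probability, so the chain is irreducible by Theorem 4.8.

For a finite irreducible chain with stationary distribution $\lambda$, the limiting frequency of $v$ is $\lambda_v$. The mean number of visits to $v$ between visits to $u$ is $\lambda_v/\lambda_u$, and the mean return time to $u$ is $1/\lambda_u$ [13, Sections 1.7 and 1.10]. These facts give (i)–(iii). ∎

## 5. Two examples

The first example shows that the bound $\kappa+1$ cannot be lowered. The case $\kappa=0$ is trivial.

**Theorem 5.1.** *Let $M$ be block diagonal with $k\ge1$ blocks $\begin{pmatrix}1&2\\2&1\end{pmatrix}$, and let $q=-3e$. Then the assumptions of Theorem 4.8 hold, and the solution $e$ has $\kappa(e)=k$ and $d(\infty,e)=k+1$.*

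*Proof:* The matrix is nonnegative with positive diagonal, so it is an $L_*$-matrix. Each block has the three nondegenerate solutions $(3,0)$, $(0,3)$ and $(1,1)$. Each block also has one negative eigenvalue, so $\kappa(e)=k$.

In the orientation of Section 3, the $t$-component of the tangent has the sign of $\det D_xH$, which is positive for large $t$. So the trajectory with end $\infty$ is directed toward $\infty$, and $\det D_xH>0$ at its other end. For a single block this determinant is $-3$ at $(1,1)$. Hence $(1,1)$ is never paired with $\infty$.

Consider a link $u\sim v$ of the whole problem. It is realized on an open set of positive parameters, so we may assume that the parameter of each block is regular. Each block then has exactly one trajectory joining two solutions. Call the maximum of $t$ on it the *height* of the block. Multiplying the parameter of a block by $\lambda$ divides its height by $\lambda$, so we may also assume that the heights are distinct.

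The trajectory from $u$ to $v$ projects into a trajectory of each block, and onto it when $u$ and $v$ differ in that block. If $u=\infty$, no block of $v$ can therefore equal $(1,1)$. If $u$ and $v$ are solutions, the maximum of $t$ on their trajectory equals the height of every block in which they differ. So they differ in only one block.

Thus $d(\infty,e)\ge k+1$, and Theorem 4.8 gives equality. ∎

The second example separates case (c) of the introduction from the cases in which one vector is held at a multiple of $e$.

**Theorem 5.2.** *Let $n=4m$ and $q=-e$, and let $M$ be block diagonal with $m$ blocks*

$$\begin{pmatrix}2&3&3&3\\3&2&3&3\\1&5&3&2\\5&1&2&3\end{pmatrix}.$$

*Then* LCP[$M,q$] *has $3^m$ solutions, and all of them are accessible. Only one can be reached from $\infty$ by a chain of regular parameters in each of which $a$ or $b$ is a multiple of $e$. This restriction allows $a=0$ with an arbitrary covering vector $b$.*

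*Proof:* Consider one block, and put $\sigma=3(x_1+x_2+x_3+x_4)-1$. Then

$$f_1=\sigma-x_1,\quad f_2=\sigma-x_2,\quad f_3=\sigma-2(x_1-x_2)-x_4,\quad f_4=\sigma+2(x_1-x_2)-x_3 .$$

At a solution $\sigma\ge0$. Equality would force $x=0$ and hence $\sigma=-1$, so $\sigma>0$. Complementarity gives $x_1,x_2\in\{0,\sigma\}$, and $f_3,f_4\ge0$ force $x_1=x_2$. Complementarity then gives $x_3=x_4\in\{0,\sigma\}$. So the solutions are

$$\tfrac15(0,0,1,1),\qquad\tfrac15(1,1,0,0),\qquad\tfrac1{11}(1,1,1,1).$$

They satisfy $x+f(x)>0$, and $\det M_{BB}$ equals $5$, $-5$ and $11$, respectively. Since $M$ is an $L_*$-matrix, Theorem 4.8 gives the first assertion.

Now let $p$ be regular, with $a$ or $b$ a multiple of $e$. The argument below is symmetric in the indices 1 and 2, so we may assume that $a_1\le a_2$ and $b_1\ge b_2$. For $i=1,2$, system (1) gives

$$x_i+y_i=\sigma+tb_i\ge0,\qquad (x_i-y_i)^2=(\sigma+tb_i)^2-4ta_i .$$

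Let $0<t<\infty$. If $(a_1,b_1)\ne(a_2,b_2)$, then $(x_1-y_1)^2>(x_2-y_2)^2\ge0$. If the two pairs are equal, then $x_1=y_1$ would imply $x_1=y_1=x_2=y_2$ and $dH_1=dH_2$, so the point would not be regular.

Thus $x_1-y_1$ keeps its sign along every trajectory. It is negative near $\infty$ and at the first solution listed, and positive at the other two. Every solution reached from $\infty$ therefore equals $\frac15(0,0,1,1)$ in every block. ∎

## 6. Concluding remarks

(A) Theorem 4.8 also covers the other class treated in [9]. Let $M$ be copositive-plus, and suppose that LCP[$M,q$] has a strictly positive feasible point and only nondegenerate solutions. Put $M'=M+qq^T$. The proof of [9, Theorem 4.7] shows that $M'$ satisfies (8). By [9, Lemma 4.6], the mapping $x\mapsto x/(1-q^Tx)$ is a bijection from the solutions of LCP[$M,q$] to those of LCP[$M',q$], and $1-q^Tx\ge1$. It preserves nondegeneracy, since it scales $x$ and $y$ by the same factor and

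$$\det M'_{BB}=(1-q^Tx)\det M_{BB}.$$

So all the solutions can be found through LCP[$M',q$].

(B) Consider a nondegenerate bimatrix game with positive payoff matrices $A_1$ and $A_2$. Put

$$C=\begin{pmatrix}0&A_1\\A_2^T&0\end{pmatrix},\qquad M=\lambda ee^T-C,$$

where $\lambda$ exceeds every entry of $C$. The equilibria correspond to the nonzero solutions $z$ of LCP[$-C,e$]. These correspond in turn to the solutions $x=z/(\lambda e^Tz-1)$ of LCP[$M,-e$], which are nondegenerate because

$$\det M_{BB}=(1-\lambda e^Tz)\det(-C_{BB})$$

and strict complementarity is preserved. The matrix $M$ is positive. So Corollary 4.9 applies to every nondegenerate bimatrix game, including those with equilibria that the Lemke–Howson paths miss.

(C) Our bounds count trajectories, each of which is assumed to be traced exactly. They do not bound the work needed for one trajectory, or the rate at which the frequencies in Corollary 4.9 converge. We do not know whether the assumption on the Jacobian in Theorem 4.3 can be dropped. Nor do we know whether Lemke's method, with restarts and all covering vectors, leaves solutions inaccessible on an open set of $L_*$ problems.
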